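# Beyond Average Rate: Oblivious Speed Scaling with Convex Power

Claude

*Autonomous unpublished manuscript*

## Abstract

A variable-speed processor must complete each job between its arrival time and its deadline, at a power $P(s)$ that is convex in the speed $s$. Yao, Demers and Shenker showed that for $P(s)=s^p$ the Average Rate heuristic (AVR) has competitive ratio at most $2^{p-1}p^p$, and the base 2 is known to be tight. AVR is *oblivious*: the way it spreads a job over time depends only on that job's interval. We give an equally simple oblivious heuristic with ratio at most $(3/2)^{p-1}p^p$. This beats the true ratio of AVR for every $p\ge3$, by a factor exponential in $p$. The base $3/2$ is optimal among heuristics with a fixed concave profile, and no oblivious heuristic has a base below $1/\ln2\approx1.443$. We also characterize the exact ratio of AVR for every nondecreasing convex power function, by an inequality in one unknown monotone function. The analysis rests on convex duality and on a weighted covering lemma for intervals.

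## 1 Introduction

A processor spends less energy per cycle when it runs slowly, so a scheduler can save energy by spreading work out as far as the deadlines allow. The simplest way to do this is to plan each job by itself and run at the sum of the planned rates. We call such a heuristic *oblivious* if the shape of each plan depends only on the job's arrival time and deadline. It never revises a plan, and it needs no communication between jobs. These properties matter when independent users share one resource, as in the charging of electric vehicles [9].

The standard oblivious heuristic is Average Rate (AVR), which gives each job a constant rate. Yao, Demers and Shenker [11] introduced it in a model with an arbitrary convex power function $P$. They analyzed it for $P(s)=s^p$ with $p\ge2$, placed its competitive ratio between $p^p$ and $2^{p-1}p^p$, and conjectured the lower value. Bansal, Bunde, Chan and Pruhs [1] raised the lower bound to $((2-o(1))p)^p/2$ as $p\to\infty$. Thus no analysis of AVR can reduce the base 2. Under stationary Poisson arrivals, constant rates minimize the variance of the speed among distributed policies [9], which might suggest that AVR is the best heuristic of its kind.

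Algorithms that coordinate the jobs do much better. Optimal Available has ratio $p^p$, and other algorithms have ratio $2^{O(p)}$ [2, 3]. We do not improve on those algorithms. Our subject is the theorem of [11] on AVR, which we strengthen in two directions: we lower its bound without giving up obliviousness, and we replace it by an exact statement for general power functions.

Section 2 defines the model. Section 3 describes the heuristics, including a new one called Tent, and Section 4 restates competitiveness in terms of prices. In Section 5 we characterize the exact ratio of AVR for every nondecreasing convex $P$ (Theorem 1). In Section 6 we show that Tent has ratio at most $(3/2)^{p-1}p^p$ whenever $P(0)=0$ and $P(s)/s^p$ is nonincreasing, for any $p>1$. We also find the exact base for every fixed concave profile, and show that $3/2$ is the smallest (Theorem 2). In Section 7 we prove that, for $P(s)=s^p$ with $p>1$, every oblivious heuristic has ratio greater than $p^p$, and ratio $\Omega((p/\ln2)^p)$ as $p$ grows (Theorem 3). For cubic power, where [11] gives the bound 108, AVR has ratio 64, Tent has ratio at most 60.75, and no oblivious heuristic goes below 48.6.

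Several tools come from earlier work. Convex duality was applied to speed scaling in [6, 8], and a Hardy–Littlewood maximal inequality in [3]. Section 5 builds on the study of the uncentered maximal function by Grafakos and Montgomery-Smith [7]. To our knowledge, Theorems 1–3 and the covering lemma of Section 6 are new.

## 2 The Model

Let $T$ be a compact time interval. An *instance* $J$ is a finite set of jobs. Job $j$ has an interval $I_j=[a_j,b_j]\subseteq T$ of positive length and a requirement $R_j\ge0$.

A *feasible schedule* gives each job a rate $s_j(t)\ge0$ that vanishes outside $I_j$ and has integral $R_j$. Its speed is $s=\sum_js_j$. Allowing simultaneous execution is harmless, since the earliest-deadline policy at the same speed also finishes every job. Integrals of functions of time are over $T$ unless otherwise marked.

A *power function* is a convex, nondecreasing, nonconstant function $P:[0,\infty)\to[0,\infty)$. We write $\mathrm{OPT}_P(J)$ for the least energy $\int P(s)$ of a feasible schedule. By Jensen's inequality, some optimal schedule is constant between consecutive arrival times and deadlines.

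Put $L_P=\lim_{s\to\infty}P(s)/s\in(0,\infty]$. The conjugate

$$P^*(x)=\sup_{s\ge0}\,\bigl(xs-P(s)\bigr)$$

is convex, nondecreasing and continuous on $[0,L_P)$, and the supremum is attained there. Derivatives of convex functions are right derivatives. Throughout, $p>1$, $q=p/(p-1)$, and $x_+=\max(x,0)$.

**Definition.** A power function has *order* $p$ if $P(0)=0$ and $P(s)/s^p$ is nonincreasing for $s>0$.

If $P$ has order $p$, then $P^*\ge0$ and $P^*(0)=0$. Moreover, for $\tau\ge1$ and $0\le x<L_P$,

$$P^*(\tau x)\ge\tau^qP^*(x),\qquad x\,(P^*)'(x)\ge q\,P^*(x).\tag{1}$$

For the first inequality, replace $s$ by $\tau^{q-1}s$ in the definition of $P^*(\tau x)$, and use $P(\tau^{q-1}s)\le\tau^qP(s)$. The second follows by differentiating at $\tau=1$.

## 3 Oblivious Heuristics

**Definition.** An *oblivious heuristic* assigns to each interval $I$ a probability density $\phi_I$ supported on $I$. It runs job $j$ at rate $R_j\phi_{I_j}$, so its speed is

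$$f_J=\sum_jR_j\phi_{I_j}.$$

Its *competitive ratio* for $P$ is the least $c$ such that $\int P(f_J)\le c\,\mathrm{OPT}_P(J)$ for all $J$. The ratio is infinite if there is no such $c$.

A *profile* is a continuous probability density $\phi$ on $[0,1]$. It defines a heuristic by

$$\phi_{[a,b]}(t)=\frac1{b-a}\,\phi\Bigl(\frac{t-a}{b-a}\Bigr),\qquad a\le t\le b.$$

We denote the ratio of this heuristic by $r_\phi(P)$. It does not depend on $T$, because stretching time and requirements by the same factor preserves all speeds. Two profiles are of particular interest.

- **Average Rate:** $\phi(u)=1$.
- **Tent:** $\phi(u)=\frac23\bigl(1+2\min(u,1-u)\bigr)$. A job starts at two thirds of its average rate, rises linearly to four thirds at the midpoint, and falls back symmetrically.

If speeds must be piecewise constant, as in [11], the Tent profile can be replaced by a step density below $(1+\varepsilon)\phi$. For $P$ of order $p$ this costs a factor of at most $(1+\varepsilon)^p$.

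The performance of a concave profile will be governed by the number

$$w(\phi)=\max_{0\le u\le1}u\,\phi(u)+\max_{0\le u\le1}(1-u)\,\phi(u).\tag{2}$$

For AVR, $w=2$. For Tent, $(1-u)\phi(u)\le\frac23(1-u)(1+2u)\le\frac34$, with equality at $u=\frac14$. By symmetry, $w=3/2$. The following instance shows how $w$ arises.

**Example 1.** Fix a profile $\phi$ and a small $\varepsilon>0$, and let $P(s)=s^p$. Choose $u,v\in(0,1)$ with $u\phi(u)+(1-v)\phi(v)>w-\varepsilon$. For each integer $n$ with $n_0\le n<n_1$, take two jobs of requirement $n^{-1/p}$, with intervals

$$[-n,\ -n+n/u]\qquad\text{and}\qquad[n-n/(1-v),\ n].$$

Running them in $[-n,-n+1]$ and $[n-1,n]$ respectively shows that $\mathrm{OPT}_P\le2(1+\ln n_1)$.

If $n_0$ is large enough, independently of $p$, then both intervals contain $[0,1]$. At each $t\in[0,1]$ the heuristic then gives the pair the total rate

$$n^{-1-1/p}\Bigl(u\,\phi\bigl(u+\tfrac{ut}n\bigr)+(1-v)\,\phi\bigl(v+\tfrac{(1-v)t}n\bigr)\Bigr)\ge(w-\varepsilon)\,n^{-1-1/p}.$$

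Take $n_1=n_0\lceil p^p\rceil$. Then

$$\sum_n n^{-1-1/p}\ge p\bigl(n_0^{-1/p}-n_1^{-1/p}\bigr)\ge(p-1)\,n_0^{-1/p}.$$

So the heuristic uses energy at least $(w-\varepsilon)^p(p-1)^p/n_0$, while the optimum is $O(p\log p)$. Hence

$$\liminf_{p\to\infty}\ \frac{r_\phi(s^p)^{1/p}}p\ \ge\ w(\phi).\tag{3}$$

## 4 Prices

It is convenient to charge the heuristic and the optimal schedule by different power functions. Let $P$ and $Q$ be power functions with $L_Q\ge L_P$, and write $L=L_P$. The competitive ratio corresponds to the choice $Q=cP$ with $c\ge1$.

Fix a profile. A *price* is a measurable function $g\ge0$ on $T$ with $\sup g<L$. If a cycle at time $t$ costs $g(t)$, then a job with interval $I$ pays $\int g\phi_I$ per cycle. For a finite family $\mathcal I$ of intervals in $T$, put

$$G(t)=\max\Bigl\{\int g\phi_I\ :\ t\in I\in\mathcal I\Bigr\},$$

with $G(t)=0$ if no interval contains $t$. This is a step function with values in $[0,L)$.

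**Lemma 4.1 (Duality)** *We have $\int P(f_J)\le\mathrm{OPT}_Q(J)$ for all $J$ if and only if, for all prices $g$ and finite families $\mathcal I$,*

$$\int Q^*(G)\le\int P^*(g).\tag{4}$$

*Proof.* Assume (4). Given $J$, let $\mathcal I$ be its family of intervals, and let $s=\sum s_j$ be any feasible schedule. For every price $g$,

$$\int f_Jg=\sum_jR_j\int g\phi_{I_j}\le\int sG\le\int Q(s)+\int Q^*(G)\le\int Q(s)+\int P^*(g).$$

Take $g=\min(P'(f_J),\ell)$ and let $\ell\uparrow L$. Then $f_Jg-P^*(g)$ increases to $P(f_J)$. Hence $\int P(f_J)\le\int Q(s)$.

Conversely, let $g$ and $\mathcal I$ be given. Choose a step function $s\ge0$ with $sG=Q(s)+Q^*(G)$, taking $s=0$ where $G=0$. Partition $\{G>0\}$ into sets $A_I\subseteq I$, for $I\in\mathcal I$, so that $G=\int g\phi_I$ on $A_I$. Let $J$ have one job for each $I$, with interval $I$ and requirement $\int_{A_I}s$. The speed $s$ is feasible for $J$, so $\int P(f_J)\le\int Q(s)$. Therefore

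$$\int Q(s)+\int Q^*(G)=\int sG=\int f_Jg\le\int P(f_J)+\int P^*(g)\le\int Q(s)+\int P^*(g),$$

which gives (4). □

## 5 Analysis of AVR

In this section $\phi=1$, so $\int g\phi_I$ is the average of $g$ over $I$. We first identify the constraints on the joint distribution of $g$ and $G$. They are linear, and linear programming duality then gives the ratio.

### 5.1 Canonical Prices

For $\lambda\ge0$ define

$$k_\lambda(x)=(\lambda-x)-(x-\lambda)_+=\min\{\lambda-x,\ 2(\lambda-x)\}.$$

The first lemma is a form of Lemma 2 of [7]. We include a proof.

**Lemma 5.1 (Level sets)** *Let $Y=\max(g,G)$. For every $\lambda\ge0$,*

$$\int_{\{Y\ge\lambda\}}k_\lambda(g)\le0.$$

*Proof.* The case $\lambda=0$ is trivial. For $\lambda>0$, the set $U=\{G\ge\lambda\}$ is the union of the intervals of $\mathcal I$ on which $g$ has average at least $\lambda$. Take a minimal subfamily with the same union. If three intervals share a point, one of them lies in the union of the other two. So the number $N(t)$ of chosen intervals containing a point $t\in U$ is 1 or 2. Thus

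$$\int_Uk_\lambda(g)\le\int_UN\cdot(\lambda-g)\le0.$$

On the rest of $\{Y\ge\lambda\}$ we have $g\ge\lambda$, and so $k_\lambda(g)\le0$. □

There are no other constraints that matter, because a symmetric price realizes everything that Lemma 5.1 permits. The extremal role of symmetric decreasing functions for the maximal operator is known from [4, 7].

**Lemma 5.2 (Realization)** *Let $\mu$ be a finitely supported probability distribution on pairs $(x,y)$ with $0\le x\le y<L$. Suppose that*

$$\int_{\{y\ge\lambda\}}k_\lambda(x)\,d\mu\le0\tag{5}$$

*for every value $\lambda$ taken by $y$. Then on $T=[-\frac12,\frac12]$ there are a price $g$, distributed as $x$, and a finite family $\mathcal I$ such that $|\{G\ge\lambda\}|\ge\mu(y\ge\lambda)$ for all $\lambda$.*

*Proof.* Let $g$ be an even step function, nonincreasing in $|t|$, with the distribution of $x$. Fix a value $\lambda$ of $y$, and put $2\alpha=\mu(y\ge\lambda)$ and $2\beta=\mu(x>\lambda)$. Then $\beta\le\alpha$. Since $[-\alpha,\alpha]$ carries the largest values of $g$,

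$$\begin{aligned}2\int_{-\beta}^{\alpha}(g-\lambda)&=\int_{-\alpha}^{\alpha}(g-\lambda)+\int_{-\beta}^{\beta}(g-\lambda)\\&\ge\int_{\{y\ge\lambda\}}\bigl((x-\lambda)+(x-\lambda)_+\bigr)\,d\mu\ \ge\ 0.\end{aligned}$$

Put $[-\beta,\alpha]$ and $[-\alpha,\beta]$ into $\mathcal I$. Then $G\ge\lambda$ on $[-\alpha,\alpha]$. Doing this for each value of $y$ proves the claim at those values, and hence for all $\lambda$. □

### 5.2 The Exact Ratio

**Definition.** A *certificate* for $(P,Q)$ is a nondecreasing function $m:[0,L)\to[0,\infty)$ such that, with $\psi(y)=\int_0^ym$,

$$Q^*(y)-P^*(x)\le(y-x)\,m(y)-\psi(x)-\psi(y)\qquad\text{for }0\le x\le y<L.\tag{6}$$

**Theorem 1.** *Let $P$ and $Q$ be power functions with $L_Q\ge L_P$. Then AVR satisfies $\int P(f_J)\le\mathrm{OPT}_Q(J)$ for all $J$ if and only if $(P,Q)$ has a certificate. In particular, for every power function $P$, the competitive ratio of AVR is the least $c\ge1$ for which $(P,cP)$ has a certificate, and is infinite if there is no such $c$.*

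*Proof.* Let $m\ge0$ be nondecreasing and right-continuous, and let $dm$ be the measure that gives $[0,y]$ the mass $m(y)$. By Fubini's theorem,

$$\int_{[0,y]}k_\lambda(x)\,dm(\lambda)=(y-x)\,m(y)-\psi(x)-\psi(y)\qquad(x\le y).\tag{7}$$

Suppose that a certificate exists. Passing to its right-continuous version preserves (6). By (6), (7) and Lemma 5.1,

$$\int\bigl(Q^*(G)-P^*(g)\bigr)\le\int\bigl(Q^*(Y)-P^*(g)\bigr)\le\int_{[0,L)}\Bigl(\int_{\{Y\ge\lambda\}}k_\lambda(g)\Bigr)dm(\lambda)\le0.$$

Lemma 4.1 now gives the energy bound.

Conversely, assume the energy bound, and hence (4). Fix a finite set $\Lambda\subset[0,L)$. Let $\mu$ be a distribution on pairs $x\le y$ from $\Lambda$ that satisfies (5) for all $\lambda\in\Lambda$. By Lemma 5.2, inequality (4) and the monotonicity of $Q^*$,

$$\int\bigl(Q^*(y)-P^*(x)\bigr)\,d\mu\le0.$$

This implication is homogeneous in $\mu\ge0$. So Farkas' lemma gives multipliers $\eta_\lambda\ge0$, for $\lambda\in\Lambda$, such that

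$$Q^*(y)-P^*(x)\le\sum_{\lambda\le y}\eta_\lambda k_\lambda(x)\qquad\text{for all }x\le y\text{ in }\Lambda.$$

By (7), the function $m_\Lambda(y)=\sum_{\lambda\le y}\eta_\lambda$ and its integral $\psi_\Lambda$ satisfy (6) on $\Lambda$.

Now let $\Lambda$ increase through a sequence that exhausts the rationals in $[0,L)$. For $y<z$ with $z\in\Lambda$, inequality (6) at $(z,z)$ gives

$$2(z-y)\,m_\Lambda(y)\le2\psi_\Lambda(z)\le P^*(z)-Q^*(z).$$

Thus the $m_\Lambda$ are uniformly bounded on compact subsets of $[0,L)$. By Helly's selection theorem, a subsequence converges pointwise to a nondecreasing function $m$, and the integrals $\psi_\Lambda$ converge as well. So (6) holds for rational $x\le y$. Approximating any pair from above by rational pairs shows that the right-continuous version of $m$ is a certificate. □

One need not guess the certificate. Put $m_0=0$ and $\psi_n(y)=\int_0^ym_n$, and define

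$$m_{n+1}(y)=\sup_{0\le x<z\le y}\ \frac{\bigl(Q^*(z)-P^*(x)+\psi_n(x)+\psi_n(z)\bigr)_+}{z-x},$$

with $m_{n+1}(0)=0$. By induction, the $m_n$ increase with $n$ and lie below every certificate. If their limit is finite on $[0,L)$, it satisfies (6) for $x<y$, and then for $x=y$ by continuity. So the ratio of AVR is the least $c\ge1$ for which this iteration, with $Q^*(y)=cP^*(y/c)$, has a finite limit on $[0,L)$.

**Example 2.** Let $P(s)=s+(K-1)(s-1)_+$ with $K>1$, so that cycles in excess of speed 1 cost $K$ times as much. Here $L=K$ and $P^*(x)=(x-1)_+$. Take $Q=cP$ with $1<c<K$, so that $Q^*(y)=(y-c)_+$. Write $v=(y-1)/(c-1)$.

For $y\ge c$, inequality (6) at $x=1$ implies $(y-1)m(y)-\psi(y)\ge y-c$. Dividing by $(y-1)^2$ and integrating from $c$ gives

$$\psi(y)\ge(c-1)(v\ln v-v+1).$$

At $x=y$, inequality (6) reads $2\psi(y)\le c-1$. So a certificate requires $(K-1)/(c-1)\le v_0$, where $v_0\approx2.1555$ is the root above 1 of $v\ln v-v+1=\frac12$.

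If this condition holds, take $m=\ln v$ for $y\ge c$ and $m=0$ before. Then (6) is trivial for $y\le c$. For $y>c$ it holds at $x=0$, $x=1$ and $x=y$, and its slack is concave in $x$ between these points. The ratio of AVR is therefore exactly

$$1+(K-1)/v_0\approx1+0.464\,(K-1).$$

We next consider power functions of order $p$. Let $C_p$ be the unique positive root of

$$(q-1)C^q-qC^{q-1}=1,\qquad\text{or equivalently}\qquad C=p+(p-1)\,C^{-1/(p-1)}.\tag{8}$$

For instance, $C_2=1+\sqrt2$ and $C_3=4$. Grafakos and Montgomery-Smith [7] proved that $C_p$ is the norm on $L^q(\mathbb R)$ of the maximal operator $Mg(t)=\sup_{I\ni t}|I|^{-1}\int_I|g|$. For $P(s)=s^p$ itself, part (a) below amounts to their theorem read through Lemma 4.1.

**Corollary 5.3** *(a) If $P$ has order $p$, the ratio of AVR is at most $C_p^{\,p}$. Equality holds if, in addition, $P(s)/s^p$ has a positive limit as $s\to\infty$.*

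*(b) If $P(0)=0$, the ratio of AVR is finite if and only if there is a constant $D$ with $P(2s)\le DP(s)$ for all $s$.*

*Proof.* (a) Write $C=C_p$ and $\Phi=P^*$. Let $Q(s)=P(Cs)$, so that $Q\le C^pP$ and $Q^*(y)=\Phi(y/C)$. Define $\kappa$ by $\kappa(C^{-1}+C^{-q})=1$, and put $\psi(y)=\kappa\Phi(y/C)$ and $m=\psi'$. With $z=y/C$, inequality (1) and convexity give

$$\Phi(x)-\psi(x)\ge\frac\kappa C\,\Phi(x)\ge\frac\kappa C\bigl(\Phi(z)+(x-z)\Phi'(z)\bigr).$$

Hence the right side of (6) exceeds the left side by at least

$$\kappa\bigl[(1-C^{-1})\,z\Phi'(z)-(1+C^{-q})\,\Phi(z)\bigr].$$

This is nonnegative by (1), since (8) says that $q(1-C^{-1})=1+C^{-q}$. So $m$ is a certificate, and the ratio is at most $C^p$.

Now suppose that the limit is positive, and let $c$ be the ratio. Multiplying all requirements by a factor that tends to infinity shows that AVR is also $c$-competitive for $s^p$. Lemma 4.1 then gives $\|G\|_q\le c^{1/p}\|g\|_q$. Let $T$ exhaust $\mathbb R$, let $\mathcal I$ exhaust the rational intervals, and let $g$ increase to an arbitrary nonnegative function in $L^q$. Monotone convergence gives $\|Mg\|_q\le c^{1/p}\|g\|_q$, so $c\ge C^p$.

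(b) If $P(2s)\le DP(s)$, then $D\ge2$ and $sP'(s)\le P(2s)-P(s)\le DP(s)$. So $P$ has order $D$, and (a) applies.

For the converse we use Example 1 of [11] with three jobs. Their intervals are $[0,1]$, $[0,\frac12]$, $[0,\frac14]$, and their requirements are $s/2$, $s/4$, $s/4$. Constant speed $s$ is feasible, whereas AVR runs at speed $2s$ on $[0,\frac14]$. A ratio of $c$ therefore forces $P(2s)\le4cP(s)$. □

## 6 Concave Profiles

The factor 2 in the analysis of AVR comes from points that are covered by two intervals. A profile that is lower near its ends pays less for a short overlap. A long overlap can be offset by giving the two intervals smaller weights. We show that, for a concave profile, weights can always be chosen to reduce the factor to $w(\phi)$.

### 6.1 Weighted Covers

Let $\phi$ be a concave profile, and let $w=w(\phi)$. Since $\phi(u)=u\phi(u)+(1-u)\phi(u)$, we have $\phi\le w$.

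**Lemma 6.1 (Overlap)** *For any $\alpha,\beta\in[0,1]$ there is a $\theta\in[0,1]$ such that, for all $z\in[0,1]$,*

$$F(\theta,z):=(1-\theta\alpha)\,\phi(1-z\alpha)+\bigl(1-(1-\theta)\beta\bigr)\,\phi\bigl((1-z)\beta\bigr)\le w.$$

*Proof.* The function $F$ is continuous, affine in $\theta$, and concave in $z$. On the diagonal,

$$F(z,z)=u\phi(u)+(1-v)\phi(v),\qquad\text{where }u=1-z\alpha,\ \ v=(1-z)\beta.$$

So $F(z,z)\le w$ by (2). By the minimax theorem,

$$\min_\theta\max_zF=\max_z\min_\theta F\le\max_zF(z,z)\le w.\qquad\square$$

**Lemma 6.2 (Covering)** *Let $U$ be the union of a finite family of intervals. There are members $I_1,\dots,I_n$ of the family and weights $\gamma_i\ge0$ such that*

$$\sum_i\gamma_i=|U|\qquad\text{and}\qquad\sum_i\gamma_i\phi_{I_i}\le w\quad\text{almost everywhere.}$$

*Proof.* Take a minimal subfamily with union $U$, and order its members $I_i=[a_i,b_i]$ from left to right. By minimality, the $a_i$ and the $b_i$ both increase, and only consecutive intervals can meet.

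Consider an overlap $[a_{i+1},b_i]$ of length $\ell>0$. Apply Lemma 6.1 with $\alpha=\ell/|I_i|$ and $\beta=\ell/|I_{i+1}|$. Cut the overlap at $b_i-\theta\ell$, and give the left part to $I_i$ and the right part to $I_{i+1}$. Do this for every overlap, and give each remaining point of $U$ to an interval containing it. Let $\gamma_i$ be the total length given to $I_i$. Then $\sum\gamma_i=|U|$ and $\gamma_i\le|I_i|$.

At a point covered by only one interval, $\sum\gamma_i\phi_{I_i}\le\max\phi\le w$. Now take a point $b_i-z\ell$ of the overlap above. Its relative positions in $I_i$ and $I_{i+1}$ are $1-z\alpha$ and $(1-z)\beta$. The cut ensures that

$$\gamma_i/|I_i|\le1-\theta\alpha\qquad\text{and}\qquad\gamma_{i+1}/|I_{i+1}|\le1-(1-\theta)\beta.$$

So the sum at this point is at most $F(\theta,z)\le w$. Only finitely many points of $U$ fall under neither case. □

### 6.2 The Improved Ratio

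**Lemma 6.3** *For every price $g$, finite family $\mathcal I$ and number $z>0$,*

$$(p-1)\,z\,|\{G\ge pz\}|\le w\int(g-z)_+.$$

*Proof.* The set $U=\{G\ge pz\}$ is the union of those $I\in\mathcal I$ with $\int g\phi_I\ge pz$. Apply Lemma 6.2 to these intervals. Then

$$(p-1)z\,|U|\le\sum_i\gamma_i\int(g-z)\,\phi_{I_i}\le w\int(g-z)_+.\qquad\square$$

It remains to integrate over $z$, in the manner of the convex-function versions of Doob's inequality [5].

**Theorem 2.** *Let $\phi$ be a concave profile, and let $w=w(\phi)$.*

*(a) For every $p>1$ and every power function $P$ of order $p$,*

$$r_\phi(P)\le w^{p-1}p^p.$$

*In particular, Tent has ratio at most $(3/2)^{p-1}p^p$.*

*(b) The base $w$ is exact: $r_\phi(s^p)=\bigl((w-o(1))\,p\bigr)^p$ as $p\to\infty$.*

*(c) We always have $w\ge3/2$, so no concave profile has a smaller base than Tent.*

*Proof.* (a) Write $\Phi=P^*$. For $0\le x<L$, integration by parts and (1) give

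$$\int_{(0,x]}z\,d\Phi'(z)=x\Phi'(x)-\Phi(x)\ge(q-1)\Phi(x),$$

$$\int_{(0,L)}(x-z)_+\,d\Phi'(z)=\Phi(x)-x\Phi'(0)\le\Phi(x).$$

Integrate Lemma 6.3 against $d\Phi'(z)$ over $(0,L)$. Since $(p-1)(q-1)=1$, the result is

$$\int\Phi(G/p)\le w\int\Phi(g).$$

This is (4) for $Q(s)=P(wps)/w$, whose conjugate is $\Phi(y/p)/w$. As $P$ has order $p$ and $wp\ge1$, we have $Q\le w^{p-1}p^pP$. Lemma 4.1 completes the proof.

(b) Combine (a) with (3).

(c) Jensen's inequality on each half of $[0,1]$ gives $\phi(\frac14)+\phi(\frac34)\ge2$. Hence $w\ge\frac34\phi(\frac34)+\frac34\phi(\frac14)\ge\frac32$. □

For $\phi=1$, parts (a) and (b) recover the upper bound of [11] and the lower bound of [1]. Tent improves on the true ratio of AVR as well as on that upper bound.

**Corollary 6.4** *For $P(s)=s^p$ with $p\ge3$, the ratio of Tent is strictly smaller than that of AVR. As $p\to\infty$, it is smaller by a factor $(4/3+o(1))^p$.*

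*Proof.* Tent has ratio at most $B^p$, where $B=p\,(3/2)^{1/q}$. By Bernoulli's inequality and $p\ge3$,

$$B<p+\tfrac12(p-1)\le2^{p-1}.$$

Hence $B<p+(p-1)B^{-1/(p-1)}$, and (8) gives $B<C_p$. Now apply Corollary 5.3(a). The second statement follows from Theorem 2(b). □

**Example 3.** In a common circuit model with supply voltage $v$ and threshold voltage $v_0>0$, the speed is $s=(v-v_0)^2/v$ and the power is $P=sv^2$, for $v\ge v_0$. The derivative $dP/ds=v^2(3v-v_0)/(v+v_0)$ increases, so $P$ is convex. Also $P/s^3=(v/(v-v_0))^4$ decreases to 1. Thus AVR has ratio exactly 64 in this model, and Tent has ratio at most 60.75.

## 7 A Lower Bound for All Oblivious Heuristics

We now allow arbitrary densities $\phi_I$, chosen separately for each interval. The adversary places all jobs around a random time. Their requirements are weighted so that, on average, no part of an interval is cheaper than any other.

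Put $\delta=1/(2p)$, and define

$$\nu(u)=\bigl(u(1-u)\bigr)^{-\delta},\qquad V=\frac{\pi}{\sin\pi\delta},\qquad W=\int_0^1\frac{v^{-\delta}}{1+v}\,dv.$$

We use the classical formula for the equilibrium distribution of a segment, due to Pólya and Szegő [10]:

$$\int_0^1\nu(u)\,|x-u|^{-1/q}\,du=V\qquad\text{for all }x\in[0,1].\tag{9}$$

Fix a small $\varepsilon>0$, and let $\nu_K=\min(\nu,K)$, which is continuous on $[0,1]$. By (9) and Dini's theorem, we can choose $K$ so that

$$\int_0^1\nu_K(u)\min\bigl(K,|x-u|^{-1/q}\bigr)\,du\ge V-\varepsilon\qquad\text{for all }x\in[0,1].\tag{10}$$

Take integers $N>n_1>n_0\ge\max(3,K^q)$, and rescale time so that $T=[0,N]$. For each noninteger $\tau\in T$ we define an instance $J_\tau$. It has one job for each interval $[a,a+n]\subseteq T$ with integer endpoints that contains $\tau$ and has $n_0\le n\le n_1$. The requirement of this job is

$$n^{-1-1/p}\,\nu_K\Bigl(\frac{\tau-a}n\Bigr).$$

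**Lemma 7.1** *Let $P(s)=s^p$. If $n_0$ is large enough in terms of $p$, $K$ and $\varepsilon$, then for all $\tau$,*

$$\mathrm{OPT}_P(J_\tau)\le2(1+\ln n_1)(W+\varepsilon)^p.$$

*Proof.* Run each job at a constant rate in the unit cell at the end of its interval that is farther from $\tau$. Consider an integer point at distance $d$ from $\tau$ that serves as such a far end. Then $n_0/2\le d\le n_1$. Since $d>1$, distinct far ends use distinct cells.

The near ends of the jobs placed in this cell lie at distances $e\le d$ from $\tau$, and these distances belong to a progression with step 1. By the symmetry of $\nu_K$, the load of the cell is at most

$$\sum_e(d+e)^{-1-1/p}\,\nu_K\Bigl(\frac e{d+e}\Bigr)=d^{-1/p}\cdot\frac1d\sum_eh(e/d),$$

where

$$h(v)=(1+v)^{-1-1/p}\,\nu_K\Bigl(\frac v{1+v}\Bigr)\le\frac{v^{-\delta}}{1+v}.$$

The function $h$ is continuous on $[0,1]$. So for large $n_0$ the Riemann sum $\frac1d\sum_eh(e/d)$ is at most $W+\varepsilon$, and the cell uses energy at most $(W+\varepsilon)^p/d$. Summing over $d$ on both sides of $\tau$ gives the bound. □

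Define $g_\tau(t)=\min(1,|t-\tau|^{-1/q})$ for $|t-\tau|\le n_1$, and $g_\tau(t)=0$ elsewhere. Then $\int g_\tau^q\le2(1+\ln n_1)$.

**Lemma 7.2** *For every oblivious heuristic,*

$$\frac1N\int_0^N\Bigl(\int f_{J_\tau}\,g_\tau\Bigr)d\tau\ \ge\ (V-\varepsilon)\sum_{n=n_0}^{n_1}\frac{N-n+1}{Nn}.$$

*Proof.* Fix one of the intervals $I=[a,a+n]$ and a time $t=a+nx$ in it. Substituting $\tau=a+nu$ and using (10) gives

$$\int_In^{-1-1/p}\,\nu_K\Bigl(\frac{\tau-a}n\Bigr)g_\tau(t)\,d\tau=\frac1n\int_0^1\nu_K(u)\min\bigl(n^{1/q},|x-u|^{-1/q}\bigr)\,du\ge\frac{V-\varepsilon}n.$$

This bound does not depend on $t$, so it survives integration against any density $\phi_I(t)$. There are $N-n+1$ intervals of length $n$, and summing over all of them proves the lemma. □

**Theorem 3.** *Let $P(s)=s^p$ with $p>1$. Every oblivious heuristic has competitive ratio at least $\bigl(V/(2W)\bigr)^p$. This bound is greater than $p^p$ for every $p>1$, and is $\Theta\bigl((p/\ln2)^p\bigr)$ as $p\to\infty$.*

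*Proof.* Let $r<\infty$ be the ratio. By Hölder's inequality and Lemma 7.1,

$$\int f_{J_\tau}g_\tau\le\|f_{J_\tau}\|_p\,\|g_\tau\|_q\le2r^{1/p}(W+\varepsilon)(1+\ln n_1).$$

Compare this with Lemma 7.2. Letting $N\to\infty$, then $n_1\to\infty$, then $\varepsilon\to0$, we obtain $V\le2Wr^{1/p}$.

Euler's integral $V=\int_0^\infty v^{-\delta}(1+v)^{-1}dv$ gives $V-W=\int_0^1v^{\delta-1}(1+v)^{-1}dv$. Since $\delta<1-\delta$,

$$\delta(V-W)=\int_0^1\frac{dz}{1+z^{1/\delta}}>\int_0^1\frac{dz}{1+z^{1/(1-\delta)}}=(1-\delta)W.$$

Thus $\delta V>W$, which says that $V/(2W)>p$. The asymptotic statement follows from $V=2p\,(1+O(p^{-2}))$ and $W=\ln2+O(1/p)$. □

For $p=2$ we have $V=\pi\sqrt2$ and $W=\bigl(\pi-2\ln(1+\sqrt2)\bigr)/\sqrt2$, so the bound exceeds 5.19. For $p=3$ we have $V=2\pi$ and $W=\pi-\sqrt3\ln(2+\sqrt3)$, so it exceeds 48.6.

## 8 Conclusion

We have characterized the competitive ratio of AVR for every nondecreasing convex power function. We have also shown that, for $P(s)=s^p$ with $p\ge3$, constant rates are not the best oblivious choice. The Tent profile lowers the bound $2^{p-1}p^p$ of [11] to $(3/2)^{p-1}p^p$, and no oblivious heuristic attains the value $p^p$ conjectured there. The table collects the results for $P(s)=s^p$.

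| | $p=2$ | $p=3$ | $\text{ratio}^{1/p}/p$ as $p\to\infty$ |
|---|---|---|---|
| AVR, upper bound of [11] | 8 | 108 | 2 |
| AVR, exact | $3+2\sqrt2\approx5.83$ | 64 | 2 |
| Tent, upper bound | 6 | 60.75 | 3/2 |
| Any oblivious heuristic, lower bound | 5.19 | 48.6 | $1/\ln2\approx1.443$ |

Two gaps remain. The best base among all oblivious heuristics lies between $1/\ln2$ and $3/2$, and we have not determined it. By Theorem 2, a fixed profile with base below $3/2$ cannot be concave. Also, our bound for Tent does not beat the exact ratio of AVR at $p=2$, and we leave open whether some other oblivious heuristic does.
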